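# MARTINGALE K-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cesari, Colomboni, Paravalos and Singal showed that a learner choosing between a simple random walk and a safe arm can follow a clairvoyant oracle with regret $\widetilde O(T^{5/6})$, although the rewards are unbounded and have linear total variation. We show that this requires only that the steps be fair and bounded, and we determine the optimal rate. Let the rewards of $K$ arms form an arbitrary martingale with bounded increments. Its law is unknown, the arms may depend on each other and on the learner's actions, and observations may be noisy. For $2\le K\le T^\gamma$, with $\gamma<1$ fixed, the minimax regret is
$$\Theta\big(K^{2/3}\,T^{5/6}\,(\ln K)^{1/3}\big).$$
For two arms, the lower bound already holds for a safe arm and a simple random walk that is allowed to pause. We also show that not knowing the step size has a polynomial price: the minimax regret becomes $\widetilde\Theta(K^{3/5}T^{9/10})$.

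## 1 Setting

There are $K\ge2$ arms and a known horizon $T$. The vector $X_t\in\mathbb R^K$ lists the mean rewards of round $t$, and $X_0=0$. A scale $\sigma>0$ bounds the steps and the noise.

**Online Protocol**

For $t=1,\dots,T$:

1. The learner selects an arm $A_t\in[K]$.
2. The environment draws $\xi_t\in[-\sigma,\sigma]^K$ and $\varepsilon_t\in[-\sigma,\sigma]$, and sets $X_t:=X_{t-1}+\xi_t$.
3. The learner receives $Y_t:=X_t(A_t)+\varepsilon_t$.

**Information Structure**

A policy selects $A_t$ using its earlier actions, its earlier rewards and fresh coins. Let $\mathcal F_t$ record everything that happens in rounds $1,\dots,t$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it. Our only probabilistic assumption is that $(\xi_t,\varepsilon_t)$ has mean zero given $\mathcal F_{t-1}$ and the learner's coins of round $t$.

Let $\mathcal M_\sigma$ be the class of all such environments. The model of [1] is one member of $\mathcal M_1$. It has no noise, one arm with Rademacher steps, and one *safe* arm that stays at $0$.

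**Oracle and regret**

The oracle earns $M_t:=\max_iX_t(i)$ in round $t$. The *gap* of arm $i$ is $G_t(i):=M_t-X_t(i)$, and the regret is $R_T:=\sum_{t\le T}G_t(A_t)$. The minimax regrets with known and unknown scale are
$$\mathcal R(K,T):=\inf_{\text{policy}}\ \sup_{\mathcal M_1}\ \mathbb E[R_T],\qquad \mathcal R^{\rm free}(K,T):=\inf_{\text{policy}}\ \sup_{\sigma>0}\ \sup_{\mathcal M_\sigma}\ \frac{\mathbb E[R_T]}{\sigma}.$$

## 2 Challenges

Three obstacles separate this problem from earlier work.

1. **Large range and variation.** Bounds in terms of a variation budget [2] or of significant shifts [3] assume bounded rewards, and are never below $\sqrt{KT}$ times the range. Here the gaps can have order $\sqrt T$, so those bounds are at least linear.
2. **No model of the dynamics.** The closest works treat a simple random walk [1], independent reflected Brownian arms [4], or independent truncated autoregressive arms [5]. Their analyses use the law of the process to show that near-ties are rare. A martingale can stay in a near-tie forever. If the walk of [1] takes one step and stops, the algorithm of [1] has expected regret at least $T/2$.
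3. **No fixed baseline.** A movement shared by all arms hides their differences, even without observation noise.

Several of our tools are borrowed. Waiting longer before revisiting a worse arm comes from [1, 4, 5], and periodic restarts from [2]. Comparing two independent draws is used for dueling bandits in [6]. The sum of an entropy and a log-barrier is the regularizer of [7].

Our analysis charges non-stationarity to the *local time* at which the best arm is overtaken. Only $O(\sqrt T)$ of it accrues while any given arm is in contention, whatever the total variation is.

## 3 Algorithm

In this section $\sigma=1$. The policy, Wait-and-Duel, works in blocks of $w$ rounds. An arm that appears to trail by about $kx$ waits for $k$ blocks. The other arms compete in sessions, which are restarted more often when there are few competitors. The parameters are
$$L:=20\ln T,\qquad m:=\Big\lceil \big(\tfrac{T\ln K}{K}\big)^{1/9}\Big\rceil,\qquad q:=m(1+2m^2),\qquad w:=Kq,$$
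$$\delta:=\sqrt{LK}+1,\qquad x:=8\delta+16\sqrt{w\ln K},\qquad B:=12m\delta .$$

To *sweep* a list is to pull each of its entries once, in a fixed order. The *observed gap* $\hat g$ of an entry is the largest reward of the sweep minus the entry's own reward. Block $b$ consists of rounds $t_b+1,\dots,t_{b+1}$, where $t_b:=(b-1)w$.

**Algorithm Wait-and-Duel**

All arms are due in block 1. In block $b$:

1. Sweep the set $U_b$ of due arms.
2. For each $i\in U_b$, let $k=\lfloor\hat g(i)/x\rfloor$. If $k=0$, put $i$ in the shortlist $S_b$ and make it due in block $b+1$. Otherwise $i$ starts a *wait of length $k$* and is next due in block $b+k$.
3. Fill the rest of the block with sessions on $S_b$, cutting the last one short if needed.

**Session on a set $S$ of $n$ arms** ($nq$ rounds)

Place the arms in $n$ slots and set $\Theta=0\in\mathbb R^n$. Pulling a slot means pulling the arm it holds. Repeat the following $m$ times.

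1. Sweep the slots. In every slot with $\hat g>2\delta$, replace the arm by a copy of the arm with the largest observed reward.
2. Play $nm^2$ *duels*, each as follows.
   - Let $p$ be the probability vector that maximizes
   $$\langle p,\Theta\rangle-\sum_a\big(\sqrt w\,p(a)\ln p(a)-8B\ln p(a)\big).$$
   - Draw $a,a'\sim p$ independently. Pull slot $a$, then slot $a'$.
   - Let $y$ be the first reward minus the second, clipped to $[-B,B]$. Add $y/p(a)$ to $\Theta(a)$.

If only one round remains when a duel should start, pull slot 1.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\gamma$, such that for all $2\le K\le T^\gamma$,*
$$c\,K^{2/3}T^{5/6}(\ln K)^{1/3}\le\mathcal R(K,T)\le C\,K^{2/3}T^{5/6}(\ln K)^{1/3}.$$
*Wait-and-Duel attains the upper bound. The lower bound holds in a single environment, even if the learner knows its law. That environment is noiseless, ignores the learner's actions, has a safe arm, and has steps in $\{-1,0,1\}$.*

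In this range of $K$, sublinear regret is therefore possible exactly when $K^4\ln^2K=o(T)$.

We will bound the regret by a constant times $KxT/w+w\sqrt T$. The first term pays for observing inferior arms, and the second for noticing a new leader late.

Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma$. We may assume that $T$ exceeds such a constant. Indeed, $R_T\le2T^2$ always, and in the first round a safe arm together with a common $\pm1$ step of the other arms forces expected regret $1/2$. For large $T$ we have $m\ge L^3$, and
$$w\asymp K^{2/3}(T\ln K)^{1/3},\quad x\asymp\sqrt{w\ln K},\quad BL\lesssim\sqrt w,\quad KL\le w\le T/L^3. \tag{1}$$
In upper bounds we set $\xi_t=0$ and $\varepsilon_t=0$ for $t>T$ and let the policy finish its last block. This can only increase the regret, and all gaps remain at most $2T$.

### 3.1 Regret Decomposition

**Local time.** Let $i^*_t$ be a best arm at time $t$, and set
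$$\ell_t:=G_t(i^*_{t-1})\ge0,\qquad \Lambda_t:=\sum_{s\le t}\ell_s .$$
Then $M_t-M_{t-1}=\xi_t(i^*_{t-1})+\ell_t$, a discrete form of Tanaka's formula. Hence $G_t(i)-\Lambda_t$ is a martingale for every $i$. If $s\le t$ are bounded stopping times and both $i$ and $t$ are $\mathcal F_s$-measurable, it follows that
$$\mathbb E_s[G_t(i)]=G_s(i)+\mathbb E_s[\Lambda_t-\Lambda_s]. \tag{2}$$
The usual bound on a maximum of sub-Gaussian variables gives
$$\mathbb E[\Lambda_T]=\mathbb E[G_T(i)]=\mathbb E[M_T]\le\sqrt{2T\ln K}. \tag{3}$$

**A reference arm.** Let $j_1=1$, and for $b\ge2$ let $j_b$ maximize $X_{t_b}$ over $U_b\cup\{j_{b-1}\}$. Put $Z_t:=X_t(j_b)$ for $t_b\le t<t_{b+1}$. Let $X_t(0)$ be the auxiliary martingale that starts at $0$ and has increment $\xi_t(j_b)$ in each round $t$ of block $b$. By the choice of $j_b$, the process $Z_t-X_t(0)$ is nondecreasing.

**A good event.** Let
$$\mathcal E:=\big\{|X_t(i)-X_s(i)|\le\sqrt{L(t-s)}\ \text{ for all } s\le t \text{ and } 0\le i\le K\big\}.$$
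Azuma's inequality and a union bound give $\mathbb P(\mathcal E^c)\le4T^{-7}$. The quantities that we estimate only on $\mathcal E$ are always $O(T^5)$ in total, so $\mathcal E^c$ contributes $O(1)$ to their expectation.

On $\mathcal E$, each reward in a sweep is within $\delta$ of that arm's value at every time from the start to the end of the sweep. So if $j_b\in U_b$, its observed gap is at most $2\delta<x$. It then belongs to $S_b\subseteq U_{b+1}$, which forces $j_{b+1}\in U_{b+1}$. By induction,
$$j_b\in S_b\quad\text{for all }b,\text{ on }\mathcal E. \tag{4}$$

Now define
$$H_b:=\max_{t_b\le t<t_{b+1}}\ \min_{i\in S_b}G_t(i),\qquad \Delta_b:=\Lambda_{t_{b+1}}-\Lambda_{t_b}.$$
Let $R_{\rm probe}$ be the regret of the sweeps that open the blocks, and let
$$R_{\rm wait}:=w\sum_bH_b,\qquad R_{\rm lead}:=q\sum_b|S_b|\,\Delta_b.$$
The wait regret accounts for waiting arms that become best. The lead regret accounts for changes of leader during a session.

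**Lemma 3.2.** $\ \mathbb E[R_T]\lesssim\mathbb E[R_{\rm probe}+R_{\rm wait}+R_{\rm lead}]+KxT/w+w\sqrt T$.

*Proof.* By Appendix Lemma 6.3, a session on a set $S$ of $n$ arms that occupies rounds $s+1,\dots,s'$ has conditional expected regret at most a constant times
$$\sum_{i\in S}G_s(i)+n\sqrt w+nq\min_{i\in S}G_s(i)+nq\,\mathbb E_s[\Lambda_{s'}-\Lambda_s]+T^3\,\mathbb P_s(\mathcal E^c). \tag{5}$$
A block with $|S_b|=n$ has at most $2K/n$ sessions. Summed over all sessions, the last four terms therefore have expectation
$$\lesssim K\sqrt w\,T/w+\mathbb E[R_{\rm wait}]+\mathbb E[R_{\rm lead}]+1.$$

For the first term, let $s_0$ be the end of the opening sweep of block $b$. The shortlist and the session times are known at $s_0$. On $\mathcal E$, the shortlisted arms are then within $x+2\delta$ of each other, so their gaps are at most $H_b+2x$. By (2), the first term contributes at most
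$$2K\,\mathbb E\sum_b(H_b+2x+\Delta_b)+O(1).$$
Finally, $K\le w$, and $K\,\mathbb E[\Lambda_T]\le w\sqrt T$ by (1) and (3). $\square$

### 3.2 Upper Bound

**Bounding the wait regret $R_{\rm wait}$**

**Proposition 3.3.** $\ \mathbb E[R_{\rm wait}]\le w\sqrt T+O(1)$.

For fixed $K$, an arm may overtake during a short wait with constant probability, so a union bound over waits is too costly. We instead count the waits in which the arm recovers a fixed fraction of its gap. Doob's inequality shows that there are few of these.

*Proof.* Put $D^i_t:=Z_t-X_t(i)$. This submartingale is the sum of a nondecreasing process and the martingale $X(0)-X(i)$, whose increments lie in $[-2,2]$.

On $\mathcal E$, two facts hold. First, by (4),
$$H_b\le\max_{i\notin S_b}\ \max_{t_b\le t<t_{b+1}}(D^i_t)_-, \tag{6}$$
where an empty maximum is $0$. Second, if arm $i$ starts a wait of length $k$ in block $b$, then
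$$D^i_{t_b}\ge kx-2\delta\ge3kx/4. \tag{7}$$
That wait covers the times $t_b\le t<t_{b+k}$. Every arm outside the shortlist is in some wait.

Fix $i$ and $k$. Let $\theta_1<\theta_2<\cdots$ be the stopping times at which $D^i$ completes a downcrossing of $[kx/2,\,3kx/4]$. Since $D^i_t\le G_t(i)$, Doob's downcrossing inequality bounds their expected number by
$$\frac{\mathbb E[G_T(i)]}{kx/4}=\frac{4\,\mathbb E[M_T]}{kx}.$$
At each such time $\theta$ we have $D^i_\theta\ge kx/2-2\ge kx/4$. The maximal form of Azuma's inequality and $x^2\ge256\,w\ln K$ give
$$\mathbb E_\theta\Big[\max_{0\le u\le kw}(D^i_{\theta+u})_-\Big]\le\int_{kx/4}^\infty e^{-y^2/(8kw)}\,dy\le\frac{16w}{x}\,e^{-kx^2/(128w)}\le\frac{16w}{x}K^{-2k}.$$

Suppose that $\mathcal E$ holds and $D^i$ becomes negative during a wait of length $k$. By (7), one of the times $\theta_r$ occurs earlier in the same wait. Different waits of arm $i$ use different times $\theta_r$, and each wait of length $k$ enters (6) for at most $k$ blocks. Up to the contribution of $\mathcal E^c$, we obtain
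$$\mathbb E\sum_bH_b\le K\sum_{k\ge1}k\cdot\frac{4\,\mathbb E[M_T]}{kx}\cdot\frac{16w}{x}K^{-2k}\le\frac{\mathbb E[M_T]}{4\ln K}\cdot\frac K{K^2-1}\le\sqrt T .\qquad\square$$

**Bounding the probe regret $R_{\rm probe}$**

**Proposition 3.4.** $\ \mathbb E[R_{\rm probe}]\lesssim KxT/w+w\sqrt T$.

*Proof.* The opening sweep of block $b$ is determined at time $t_b$. By (2), we may charge $G_{t_b}(i)+\Delta_b$ for each $i\in U_b$. On $\mathcal E$, with $k=\lfloor\hat g(i)/x\rfloor$,
$$G_{t_b}(i)\le H_b+\hat g(i)+2\delta\le H_b+3x\max\{k,1\}.$$
Arm $i$ is next due $\max\{k,1\}$ blocks later. Over all its probes except the last, these numbers sum to at most $T/w$. At its last probe, its gap is at most $2\sqrt{LT}$ on $\mathcal E$. Thus
$$\mathbb E[R_{\rm probe}]\le K\Big(\frac{3xT}w+2\sqrt{LT}+\mathbb E\sum_bH_b+\mathbb E[\Lambda_T]\Big)+O(1).$$
The claim follows from (1), (3) and Proposition 3.3. $\square$

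**Bounding the lead regret $R_{\rm lead}$**

**Proposition 3.5.** $\ \mathbb E[R_{\rm lead}]\le4w\sqrt T+O(1)$.

Applying (3) directly would lose a factor $\sqrt{\ln K}$. We avoid this by counting, for each arm, only the local time that accrues while that arm is near the top.

*Proof.* Fix an arm and write $G_t$ for its gap. The function $f(g):=(2\sqrt T-g)_+^2$ has a $2$-Lipschitz derivative, and $|G_t-G_{t-1}|\le2$. Hence
$$f(G_t)\le f(G_{t-1})-2(2\sqrt T-G_{t-1})_+(G_t-G_{t-1})+4.$$
Sum over $t\le T$ and take expectations. Using (2), $f(0)=4T$ and $f\ge0$, we get
$$\mathbb E\sum_{t\le T}\ell_t\,\mathbb I\{G_{t-1}\le\sqrt T\}\le4\sqrt T. \tag{8}$$

On $\mathcal E$, inequality (7) shows that throughout a wait of length $k$,
$$D^i_t\ge\tfrac34kx-2\sqrt{Lkw}\ge-\tfrac{4Lw}{3x}\ge-L\sqrt w .$$
So $H_b\le L\sqrt w$ by (6). Moreover, the arms of $S_b$ stay within $x+2\delta+2\sqrt{Lw}$ of each other during block $b$. Their gaps at times $t_b\le t<t_{b+1}$ are therefore $O(L\sqrt w)$, which is at most $\sqrt T$ for large $T$ by (1). Consequently, on $\mathcal E$,
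$$\sum_b|S_b|\Delta_b\le\sum_{i=1}^K\sum_{t\le T}\ell_t\,\mathbb I\{G_{t-1}(i)\le\sqrt T\}.$$
Apply (8) and $qK=w$. $\square$

Lemma 3.2, the three propositions and (1) give
$$\mathbb E[R_T]\lesssim KT\sqrt{\frac{\ln K}w}+w\sqrt T\asymp K^{2/3}T^{5/6}(\ln K)^{1/3},$$
which is the upper bound of Theorem 3.1.

### 3.3 Lower Bound

The environment parks many arms below a safe arm and occasionally releases one. The difficulty is that it must bring them back using fair steps only. It does so by moving many arms with the same coin.

Let arm $K$ be safe, and call the other $n:=K-1$ arms *risky*. Let $(\zeta_t)$ denote a simple random walk started at $0$.

**Parameters.** In this subsection we redefine $w$ and $x$. Let $A\ge6$ be a constant, to be chosen in terms of $\gamma$, and put
$$h:=\Big\lceil\tfrac{1-\gamma}3\log_{11}K\Big\rceil,\qquad w:=16hd^2,\qquad x:=hd=\tfrac14\sqrt{wh}.$$
Here $d$ is the least positive integer for which $w\ge AK^{2/3}(Th)^{1/3}$. Then $h\asymp\ln K$. For large $T$ we also have $w\le4AK^{2/3}(Th)^{1/3}$, so $w=o(T)$ and $x=o(\sqrt T)$. Since $K^{1-\gamma}\le T/K$,
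$$11^h\le11\min\{K,(T/K)^{1/3}\}. \tag{9}$$

Define
$$\mu:=\mathbb E(\zeta_w-x)_+,\qquad \alpha:=\frac{nx}{4w\mu},\qquad N:=\Big\lfloor\frac T{4w}\Big\rfloor.$$
Split $\zeta_w$ into $h$ independent pieces of $16d^2$ steps. By Appendix Lemma 6.4(a), each piece is at least $2d$ with probability at least $1/11$. Hence $\mu\ge11^{-h}x$, and (9) gives $\alpha\le11/(4A)\le1/2$.

**Repairs.** To *repair* a set of arms to an integer target, run a fresh copy of $\zeta$. Each arm that has not yet reached the target moves one step toward it when $\zeta$ goes up, and one step away when $\zeta$ goes down. All other arms rest. The *size* of the repair is the largest initial distance to the target. The repair ends when $\zeta$ first hits that size.

**The environment.** First repair all risky arms to $-x$ and call them *fresh*. Then run $N$ *trials* of $2w$ rounds each.

- With probability $1-\alpha$, nothing moves during the trial.
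- With probability $\alpha$, a uniformly chosen fresh arm takes $w$ random walk steps and then rests for $w$ rounds. It is no longer fresh.

After each trial, if an arm is positive, repair it to $0$. Then, if $\lceil n/2\rceil$ risky arms are not fresh, repair them together to $-x$ and make them fresh again. Nothing moves after the last trial and its repairs.

Every step is either zero or a fair sign, so this environment belongs to $\mathcal M_1$.

**Lemma 3.6.** *For a suitable $A$ and all large $T$, all $N$ trials end by time $T$ with probability at least $1/2$.*

*Proof.* Let $Q$ be the sum of the sizes of all repairs. The number of releases has mean $N\alpha$. The displacements of the released arms are i.i.d. copies of $\zeta_w$, independent of that number.

There is one joint repair for every $\lceil n/2\rceil$ releases. Its size is at most their largest absolute displacement, which has mean at most $\sqrt{2w\ln(2n)}$. Thus
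$$\mathbb E[Q]\le x+N\alpha\mu+\frac{2N\alpha}n\sqrt{2w\ln(2n)}.$$
By (9), $\sqrt{2w\ln(2n)}\lesssim x\le11^h\mu\le22n\mu$. Also
$$N\alpha\mu\le\frac{TKx}{16w^2}\le A^{-3/2}\sqrt T.$$
So $\mathbb E[Q]\le x+C_\gamma A^{-3/2}\sqrt T$, with $C_\gamma$ independent of $A$. This is at most $\sqrt T/4$ if we take first $A$ and then $T$ large enough.

The outcome of a repair does not depend on its coins. Given the releases and their displacements, the total repair time is therefore distributed as the time for $\zeta$ to hit $Q$. By Appendix Lemma 6.4(b), it exceeds $\lfloor T/2\rfloor$ with probability at most $\mathbb E[Q]/\sqrt{\lfloor T/2\rfloor}\le1/2$. The trials themselves take at most $T/2$ rounds. $\square$

**Lemma 3.7.** *Given the entire past, every policy has expected regret at least $nx/4$ in each trial.*

*Proof.* When the trial starts, no arm is positive, and $f\ge n/2$ fresh arms sit at $-x$. Fix the learner's coins. Let $P$ be the number of distinct fresh arms that it pulls during the trial if nothing moves. In that case its regret is at least $xP$.

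Suppose instead that one of the other $f-P$ fresh arms is released. The learner sees the same rewards as if nothing moved, so it never pulls that arm and earns at most $0$ per round. Its expected regret in the second half of the trial is then at least $w\mu$. Altogether, its expected regret is at least
$$\frac{xP}2+\alpha\Big(1-\frac Pf\Big)w\mu\ \ge\ \frac{nx}4\cdot\frac Pf+\frac{nx}4\Big(1-\frac Pf\Big)=\frac{nx}4.\qquad\square$$

Whether a trial ends by time $T$ is known when it starts. The two lemmas therefore give
$$\mathbb E[R_T]\ge\frac{Nnx}8\gtrsim KT\sqrt{\frac hw}\gtrsim K^{2/3}T^{5/6}(\ln K)^{1/3}.$$
This completes the proof of Theorem 3.1.

## 4 Unknown Scale

Against the best fixed arm, an unknown reward range costs at most a logarithmic factor in worst-case regret [8]; see also [9]. Against the clairvoyant oracle, an unknown step size changes the exponent.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that for all $2\le K\le T$,*
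$$c\,K^{3/5}T^{9/10}\le\mathcal R^{\rm free}(K,T)\le C\,K^{3/5}T^{9/10}(\ln T)^{5/2}.$$

All hidden constants in this section are absolute.

### 4.1 Upper Bound

We now take
$$w:=\lceil K^{3/5}T^{2/5}\rceil,\qquad J:=\lceil(T/K)^{1/5}\rceil,\qquad W:=K+2Jw\asymp K^{2/5}T^{3/5}.$$
Blocks have $W$ rounds. In block $b$, the policy acts as follows.

1. Sweep all arms, obtaining a reward vector $V_b\in\mathbb R^K$.
2. Set $x_1:=0$ and, for $b\ge2$, $x_b:=\max\{x_{b-1},\,2\|V_b-V_{b-1}\|_\infty\}$. Let $S_b$ contain the arms with observed gap at most $x_b$.
3. Play $J$ sessions on $S_b$. Each starts from $\Theta=0$ and consists of $w$ duels, with no sweeps or replacements.

The duels change in two ways. First, duel $k$ of a session clips the difference of its rewards to $[-B_k,B_k]$, giving $y_k$. Here $B_k$ is the largest absolute unclipped difference in any earlier duel of the whole run, and is initially $0$. This clipping rule is due to Cutkosky [10].

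Second, the sampling distribution $p_k$ maximizes $\langle p,\Theta\rangle+\lambda_k\sum_a\ln p(a)$ over probability vectors with all entries at least $1/w$, where
$$\lambda_k:=2B_k+\Big(\frac1K\sum_{l<k}y_l^2\Big)^{1/2}.$$
If $\lambda_k=0$, then $\Theta=0$ and we take $p_k$ uniform.

*Proof of the upper bound.* Multiplying all rewards by a positive number does not change the actions, so assume $\sigma=1$. We use the event $\mathcal E$ of Section 3.1 without the index $0$. Put $\bar B:=4\sqrt{LW}+11$.

On $\mathcal E$ we have $x_b\le2\sqrt{LW}+4$, and $\|X_t-V_b\|_\infty\le\sqrt{LW}+1$ during block $b$. So the arms of $S_b$ stay within $\bar B-5$ of each other, and every $B_k$ is at most $\bar B$ by Appendix Lemma 6.2.

*One session.* Consider a session in rounds $s+1,\dots,s'$ of block $b$. Let $g_k$ be the vector of gaps when duel $k$ starts, and let $\Sigma:=\sum_k(g_k(a_k)+g_k(a'_k))$. Let $r_k$ be the vector added to $\Theta$, and $\tilde r_k$ its unclipped version. Let $\circ$ be the best arm of $S_b$ at time $s$. Let $u$ put mass $1/w$ on each other arm of $S_b$ and the rest on $\circ$.

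Since $\lambda_k\ge(K^{-1}\sum_{l\le k}y_l^2)^{1/2}$, we have $\sum_ky_k^2/\lambda_k\le2(K\sum_ky_k^2)^{1/2}$. On $\mathcal E$, Lemma 6.2 gives $\sum_ky_k^2\le2\bar B\Sigma+50w$. Appendix Lemma 6.1 and the AM–GM inequality then give, on $\mathcal E$,
$$\sum_k\langle u-p_k,r_k\rangle\le2K\bar B\ln w+(\ln w+2)\Big(K\sum_ky_k^2\Big)^{1/2}\le\frac\Sigma4+O(KL^2\bar B).$$
Replacing $r_k$ by $\tilde r_k$ changes the left side by at most $w\,\Delta B$, where $\Delta B$ is the growth of the clipping level during the session. By Lemma 6.2,
$$\mathbb E\sum_k\langle u-p_k,\tilde r_k\rangle=\frac12\mathbb E[\Sigma]-\mathbb E\sum_k\langle u,g_k\rangle.$$
On $\mathcal E$, also $\langle u,g_k\rangle\le g_k(\circ)+K\bar B/w$. Solve for $\mathbb E[\Sigma]$ and apply (2) to the arm $\circ$. Up to the contribution of $\mathcal E^c$, the expected regret of the session is at most a constant times
$$KL^2\bar B+w\,\mathbb E\Big[\Delta B+\min_{i\in S_b}G_s(i)+\Lambda_{s'}-\Lambda_s\Big]. \tag{10}$$

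*The threshold.* An excluded arm trailed a shortlisted arm by more than $x_b$ in $V_b$. Moreover, $\mathbb E_s[V_{b+1}]=X_s$, where we imagine one more sweep after the last block. Jensen's inequality gives
$$\min_{i\in S_b}G_s(i)\le\big(2\|X_s-V_b\|_\infty-x_b\big)_+\le\mathbb E_s\big(2\|V_{b+1}-V_b\|_\infty-x_b\big)_+=\mathbb E_s[x_{b+1}-x_b].$$
Thus the loss from a threshold that is too small is bounded by the expected growth of that threshold.

*Summation.* Sum (10) over the $O(T/w)$ sessions. The increments of the clipping level, of $x_b$ and of $\Lambda$ telescope. Each of the $O(KT/W)$ sweep rounds has expected regret at most $\mathbb E[M_T]\le\sqrt{LT}$. Hence
$$\mathbb E[R_T]\lesssim\frac{KT}W\sqrt{LT}+\frac TwKL^2\bar B+W\bar B+w\sqrt{LT}\lesssim K^{3/5}T^{9/10}L^{5/2}.\qquad\square$$

### 4.2 Lower Bound

As in [8], we hide a larger scale where the learner rarely looks.

*Proof of the lower bound.* Suppose that a policy has expected regret at most $\sigma\rho$ on $\mathcal M_\sigma$ for every $\sigma$. Since $\rho\ge1/2$, we may assume $T\ge16$. Put
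$$T_1:=\lfloor T/2\rfloor,\qquad W:=\lfloor K^{2/5}T^{3/5}/4\rfloor\in[1,T/4],\qquad \sigma:=1/(4T).$$

In a first, noiseless environment, arm $K$ is safe. The other arms all follow $\sigma\zeta_t$ until time $T_1$ and then stop. The event $F:=\{\zeta_{T_1}\le-\sqrt{T_1}/2\}$ has probability at least $1/11$. Given $F$, the expected number of risky pulls after $T_1$ is therefore at most $22\rho/\sqrt{T_1}$.

The rounds after $T_1$ contain at least $T/(8W)$ disjoint windows of length $2W$. If
$$\frac{(K-1)T}{8W}<\frac{44\rho}{\sqrt{T_1}},$$
then $\rho\gtrsim KT^{3/2}/W\gtrsim K^{3/5}T^{9/10}$, as required.

Otherwise, some risky arm has at most $1/2$ expected pulls in some window, given $F$. With probability at least $1/22$, the event $F$ holds and that arm is not pulled in that window.

Define a second environment, in $\mathcal M_1$, by letting that arm take $W$ independent fair unit steps at the start of that window. Couple the two runs. On the event just described, which is independent of the new steps, the learner acts identically until the window ends, and earns at most $0$ in each of its rounds. With probability at least $1/11$, the moving arm spends the second half of the window at height at least $\sqrt W/2-1/4\ge\sqrt W/4$. Hence $\rho\gtrsim W^{3/2}\gtrsim K^{3/5}T^{9/10}$. $\square$

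## 5 Conclusion

Fair, bounded steps are enough to follow the best of several unbounded rewards with sublinear regret. Without further assumptions, the optimal exponent of $T$ is $5/6$ when the step bound is known and $9/10$ when it is not. Our lower bounds use walks that pause, and they do not assert that $5/6$ is optimal for the walk of [1], which moves in every round. The exact logarithmic factors remain open in Theorem 4.1, and in Theorem 3.1 when $K=T^{1-o(1)}$.

## 6 Appendix

### 6.1 Missing Details in the Analysis of Sessions

The first lemma specializes the standard analysis of follow-the-regularized-leader. We write $\mathbf e_a$ for a basis vector.

**Lemma 6.1 (Regularized leader).** *Let $\mathcal P$ be a convex set of positive probability vectors in $\mathbb R^n$. Let $\beta\ge0$ and $0\le\lambda_1\le\dots\le\lambda_N$, and set*
$$\psi_k(p):=\sum_a\big(\beta p(a)\ln p(a)-\lambda_k\ln p(a)\big).$$
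*Suppose that $p_k$ maximizes $\langle p,\sum_{l<k}r_l\rangle-\psi_k(p)$ over $\mathcal P$, and that $r_k=y_k\mathbf e_{a_k}/p_k(a_k)$ with $|y_k|\le\lambda_k/2$. Then, for every $u\in\mathcal P$,*
$$\sum_{k\le N}\langle u-p_k,r_k\rangle\le\beta\ln n+\lambda_N\sum_a\ln\frac1{u(a)}+\sum_{k\le N}c_k,$$
*where the numbers $c_k$ satisfy the following.*

*(a) $c_k\le y_k^2/\lambda_k$, with $0/0:=0$.*

*(b) If $\beta>0$, $\lambda_k\ge5$, and $y_k=y'+y''$ with $|y'|\le\lambda_k/2$ and $|y''|\le5$, then*
$$c_k\le\frac{2(y')^2}{\lambda_k}+\frac{50}{\beta p_k(a_k)}.$$

*Proof.* Let $\Phi_k$ be the maximum attained by $p_k$. Define $\Phi_{N+1}$ likewise, as a supremum, with $\psi_{N+1}:=\psi_N$. Let $D_k$ be the Bregman divergence of $\psi_k$. First-order optimality gives
$$\Big\langle p,\sum_{l<k}r_l\Big\rangle-\psi_k(p)\le\Phi_k-D_k(p,p_k)\qquad(p\in\mathcal P).$$
Since $\psi_{k+1}\ge\psi_k$, it follows that
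$$\Phi_{k+1}\le\Phi_k+\langle p_k,r_k\rangle+\sup_{p\in\mathcal P}\{\langle p-p_k,r_k\rangle-D_k(p,p_k)\}.$$
Drop all coordinates of $D_k$ except $a_k$. Write $p(a_k)=(1+v)p_k(a_k)$ and $\kappa:=\beta p_k(a_k)$. The supremum is then at most
$$c_k:=\sup_{v>-1}\Big\{vy_k-\lambda_k\big[v-\ln(1+v)\big]-\kappa\big[(1+v)\ln(1+v)-v\big]\Big\}.$$
Telescoping proves the main inequality, because $\Phi_1\le\beta\ln n$ and $\psi_N(u)\le\lambda_N\sum_a\ln(1/u(a))$.

Both square brackets are nonnegative. Direct maximization gives
$$\sup_v\{vy-\lambda[v-\ln(1+v)]\}=-\lambda\ln(1-y/\lambda)-y\le y^2/\lambda\qquad(|y|\le\lambda/2),$$
$$\sup_v\{vy-\kappa[(1+v)\ln(1+v)-v]\}=\kappa(e^{y/\kappa}-1)-y\le y^2/\kappa\qquad(|y|\le\kappa).$$
The first line proves (a). For (b), if $\kappa\ge5$, apply the first line to $y'$ and the second to $y''$. If $\kappa<5$, use (a), $y_k^2\le2(y')^2+50$ and $\lambda_k\ge\kappa$. $\square$

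**Lemma 6.2 (One duel).** *Consider a duel in rounds $t+1,t+2$ with distribution $p$. Let $g$ be the vector of gaps of the slots at time $t$, and put $\tilde y:=Y_{t+1}-Y_{t+2}$ and $\tilde r:=\tilde y\,\mathbf e_a/p(a)$. Then $|\tilde y-(g(a')-g(a))|\le5$. For every $\mathcal F_t$-measurable probability vector $u$,*
$$\mathbb E_t\langle u-p,\tilde r\rangle=\langle p-u,g\rangle.$$
*The conditional expected regret of the duel is at most $2\langle p,g\rangle+2\,\mathbb E_t[\Lambda_{t+2}-\Lambda_t]$.*

*Proof.* The difference $\tilde y-(g(a')-g(a))$ is a signed sum of three increments and two noise terms. Each lies in $[-1,1]$ and has mean zero given $\mathcal F_t,a,a'$. Hence coordinate $j$ of $\mathbb E_t[\tilde r]$ equals $\langle p,g\rangle-g(j)$, which gives the identity. The last claim follows by applying (2) conditionally on $a,a'$ and averaging. $\square$

**Lemma 6.3 (One session).** *A session of Wait-and-Duel satisfies the bound (5).*

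*Proof.* The schedule of the session is $\mathcal F_s$-measurable. Put
$$\Delta:=\mathbb E_s[\Lambda_{s'}-\Lambda_s],\qquad \Gamma:=\min_{i\in S}G_s(i)+\Delta,\qquad \pi:=\mathbb P_s(\mathcal E^c).$$
Let $g_t(a)$ be the gap of slot $a$ at time $t$, after any replacements made at that time. The accuracy of sweeps on $\mathcal E$ has three consequences.

- A replacement never increases the gap of a slot.
- Just after each replacement step, all slots are within $4\delta$ of each other.
- When a duel starts, all slots are within $4\delta+2\sqrt{2LKm^2}\le B-5$ of each other.

Let $\circ$ be the slot that holds the best arm of $S$ at time $s$. Apply (2) between replacement steps, and the first fact at each of the at most $m$ such steps. This gives
$$\mathbb E_s[g_t(\circ)]\le\Gamma+2T^2\pi\qquad(s\le t\le s'). \tag{11}$$

*Rounds outside duels.* By (2), the first sweep costs at most $\sum_{i\in S}G_s(i)+n\Delta$. There are at most $mn$ other such rounds, and each pulls an arm that was determined at the latest replacement step. By (2), (11) and the second fact, each costs at most $2\Gamma+4\delta+4T^2\pi$. Since $m\le q$ and $m\delta\lesssim\sqrt w$, these costs are covered by (5).

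*Duels.* There are at most $nq\le w$ duels. Let $g_k$, $p_k$ and $r_k$ be the gap vector, the distribution and the update of duel $k$. Put
$$P:=\mathbb E_s\sum_k\langle p_k,g_k\rangle.$$
By Lemma 6.2, the duels cost at most $2P+2\Delta$.

Apply Lemma 6.1 with $\beta=\sqrt w$, $\lambda_k=8B$ and $u=(1-T^{-2})\mathbf e_\circ+T^{-2}\mathbf 1/n$. In part (b), let $y'$ be $g_k(a_k')-g_k(a_k)$ clipped to $[-B,B]$. Clipping is $1$-Lipschitz, so $|y''|\le5$. Since gaps are nonnegative, $(y')^2\le B(g_k(a_k)+g_k(a'_k))$. Averaging over $a_k$ and $a_k'$ gives
$$\mathbb E_s\sum_kc_k\le\frac P2+w\cdot\frac{50n}{\sqrt w}.$$
The other terms of Lemma 6.1 total at most $\sqrt w\ln n+8Bn\ln(nT^2)$, which is $O(n\sqrt w)$ by (1). Hence
$$\mathbb E_s\sum_k\langle u-p_k,r_k\rangle\le\frac P2+O(n\sqrt w). \tag{12}$$

If the slots are within $B-5$ of each other when a duel starts, no clipping occurs, and the identity of Lemma 6.2 holds for $r_k$. Otherwise $\mathcal E$ fails, and with $r_k$ in place of $\tilde r$ the two sides of that identity differ by at most $2B+2T$. Also $\langle u,g_k\rangle\le g_k(\circ)+2/T$. By (11), the left side of (12) is therefore at least
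$$P-nq\,\Gamma-2-O(T^3\pi).$$
So $P\lesssim nq\,\Gamma+n\sqrt w+T^3\pi$, which proves (5). $\square$

### 6.2 Missing Details in the Lower Bounds

**Lemma 6.4 (Simple random walk).** *For integers $t\ge1$ and $Q\ge1$:*

*(a) $\mathbb P(\zeta_t\ge\sqrt t/2)\ge1/11$;*

*(b) $\mathbb P(\max_{s\le t}\zeta_s<Q)\le Q/\sqrt t$.*

*Proof.* For (a), the Paley–Zygmund inequality and $\mathbb E[\zeta_t^4]\le3t^2$ give $\mathbb P(\zeta_t^2\ge t/4)\ge3/16$. By symmetry, the probability in (a) is at least $3/32>1/11$.

For (b), the reflection principle shows that the probability equals $\mathbb P(-Q\le\zeta_t<Q)$. This range contains $Q$ integers of the parity of $t$, and each has probability at most $1/\sqrt t$. $\square$

## References

[1] T. Cesari, R. Colomboni, C. Paravalos and S. Singal. Random walk 2-armed bandits. Preprint, November 2025.

[2] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

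[3] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.

[4] A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. COLT, 2008.

[5] Q. Chen, N. Golrezaei and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. arXiv:2210.16386.

[6] P. Gajane, T. Urvoy and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.

[7] S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[8] H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. arXiv:2006.03378.

[9] S. R. Putta and S. Agrawal. Scale-free adversarial multi armed bandits. ALT, 2022.

[10] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.
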